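\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\DeclareMathOperator{\Cat}{Cat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\cost}{cost}

\title[Ladders from unresolved radiations]{Ladders from large unresolved radiations: shape bias in \textsl{STAR}, \textsl{MP-EST}, and \textsl{ASTRAL}}
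\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the limiting shape of the tree that several summary methods infer for a large radiation under the multispecies coalescent. Suppose $n$ taxa diverge within $h$ coalescent units, $m$ gene trees are known without error, $n,m\to\infty$, and $mh^2\to0$. Then the exact MP-EST tree agrees, on all but a vanishing fraction of triples, with a caterpillar whose order is sampling noise. So does the exact ASTRAL tree, if an edge of length bounded away from zero separates the radiation from a comparable number of other taxa. On a polytomy with $m\ge n^7$, standard STAR with UPGMA returns such a ladder, of height $\Theta(n/\sqrt{\log n})$, from gene trees of typical height $\Theta(\log n)$. On a large polytomy with sufficiently many loci, no node numbering frees STAR with UPGMA of shape bias.
\end{abstract}

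\maketitle

\section{Introduction}

Species trees are often inferred by first obtaining a topological tree for each of many genes, and then summarizing these trees. Under the multispecies coalescent model, STAR \citep{Liu09,ADR13}, MP-EST \citep{Liu10}, and ASTRAL \citep{Mirarab14} are statistically consistent ways of doing so. However, such methods are frequently applied to rapid radiations, where the loci at hand may be too few for consistency to be a useful guide. A resolved tree is returned all the same, and its shape may be read as evidence about diversification. It therefore matters whether errors are haphazard, or build a particular kind of tree.

\medskip

\citet{ADR13} raised this issue for STAR. For two gene trees from a four-taxon polytomy, they calculated that STAR with UPGMA gives the symmetric shape with probability $19/81$, while a gene tree has that shape with probability $1/3$. They asked whether other node numberings could reduce such bias. They also suggested that tree-building methods which enforce ultrametricity might be preferable, since the expected STAR distances are ultrametric.

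Shape bias has been observed in simulations of other phylogenetic methods \citep{Mooers95,HK96}, and studied for supertree methods \citep{Wilkinson05}. Under the coalescent, choosing the most frequent gene tree or using greedy consensus can favor \emph{balanced} trees \citep{DR06,Degnan09}. For consistent methods, theory has concentrated on the number of loci needed for success \citep{Shekhar18} and on the variances of the statistics used \citep{Roch18}. We know of no earlier description of what these methods return for many taxa when the loci are too few.

\medskip

Here we show that the bias becomes extreme. Suppose all speciations among $n$ taxa occur within $h$ coalescent units, and $m$ true gene trees are sampled. Let $n$ and $m$ grow at any relative rate, with $mh^2\to0$. We prove that the tree maximizing the MP-EST pseudolikelihood is asymptotically a caterpillar, in the sense that the two agree on almost all triples. The same holds for the tree displaying the most gene tree triples. It holds for the tree maximizing the ASTRAL score when the radiation is a clade, with stem length bounded away from zero, in a tree with a comparable number of other taxa. The true shape of the radiation is irrelevant, and the caterpillar's order is noise. In particular, the proportion of four-taxon subtrees that are symmetric tends to $0$ instead of $1/3$. This can happen even when the gene trees suffice to recover the deepest split of the radiation almost exactly.

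For STAR we treat polytomies. With the standard numbering, a least squares ultrametric fit gives a ladder whenever $n,m\to\infty$. UPGMA does so when $m\ge n^7$, and its tree then has height of exact order $n/\sqrt{\log n}$. Moreover, for \emph{every} node numbering, and $m$ sufficiently large in terms of $n$, the UPGMA tree has about $n/2$ cherries, where a gene tree has about $n/3$. Thus neither more loci nor a different numbering removes the bias on a large polytomy.

The ladders have a common cause. A lineage that happens to attach near the root of a gene tree is the outgroup in a great many triples at once. Averaging over loci leaves each taxon with a small random tendency to be an outgroup, and a single caterpillar satisfies all these tendencies together. The rest of the sampling error is just as large entry by entry, but no tree fits an appreciable part of it.

\section{Radiations and ladders}

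Let $\sigma$ be a rooted metric species tree, not necessarily binary, on a set $\cX$ of $n$ taxa. We say it has \emph{duration at most $h$} if every internal node is within $h$ coalescent units of the root. Pendant edges are unrestricted, and $h=0$ gives a polytomy. One individual is sampled per taxon, and $T_1,\dots,T_m$ are independent topological gene trees from the multispecies coalescent; see \citet{ADR11} for the model. We consider sequences of such problems in which
\begin{equation}\label{eq:regime}
n\to\infty,\qquad m\to\infty,\qquad mh^2\to0.
\end{equation}

\begin{defn}
For rooted binary trees $\psi,\psi'$ on $\cX$, let $d_3(\psi,\psi')$ be the fraction of three-taxon sets on which they differ. For a function $X$ on $\cX$, let $\Cat(X)$ be the caterpillar in which taxa branch off, starting at the root, in decreasing order of $X$, with ties broken arbitrarily. The \emph{height} of a rooted tree is the greatest number of edges from the root to a leaf.
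\end{defn}

A \emph{maximum triple tree} is a binary tree displaying as many as possible of the rooted triples of the gene trees, counted with multiplicity. An \emph{MP-EST tree} is a binary topology maximizing, over non-negative edge lengths, the product of the coalescent probabilities of all these triples. An \emph{ASTRAL tree} is an unrooted binary tree displaying as many gene tree quartets as possible. All three optimizations are over all topologies, and our results apply to every optimizer.

For ASTRAL we take $\sigma$ to be a clade of a larger species tree, with other taxa $\cO$. The edge above this clade, its \emph{stem}, has length in $[\lambda_0,\infty]$ for a fixed $\lambda_0>0$. The rest of the tree is arbitrary. If $T$ is an unrooted tree on $\cX\cup\cO$ and $o\in\cO$, then $T^o$ denotes the rooted tree induced on $\cX$ by rooting at $o$.

For a rooted gene tree and distinct $i,j,k\in\cX$, set
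$$g_T(i,j,k)=\one\{T\text{ displays }ij|k\}-1/3,$$
and set $g_T=0$ if the taxa are not distinct. In the ASTRAL setting, $g_T$ means the average of $g_{T^o}$ over $o\in\cO$. Define
$$x_T(k)=\frac1{n^2}\sum_{i,j}g_T(i,j,k),\qquad X=\frac1{\sqrt m}\sum_{t=1}^m x_{T_t}.$$
Thus $\Cat(X)$ orders the taxa by how often they are the outgroup of a triple. Our main result is the following.

\begin{thm}\label{thm:main}
Assume \eqref{eq:regime}. Then the following limits hold in probability.
\begin{enumerate}
\item[(a)] For a maximum triple tree $\hat\psi$, $d_3(\hat\psi,\Cat(X))\to0$.
\item[(b)] For an MP-EST tree $\hat\psi$, $d_3(\hat\psi,\Cat(X))\to0$.
\item[(c)] Suppose the stem has length at least $\lambda_0$, and $|\cO|/n$ is bounded away from $0$ and $\infty$. For an ASTRAL tree $\hat\psi$, the average of $d_3(\hat\psi^o,\Cat(X))$ over $o\in\cO$ tends to $0$.
\end{enumerate}
In each case $d_3(\Cat(X),\psi)\to2/3$ for any non-random binary trees $\psi$, and so in particular for any resolution of the species tree.
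\end{thm}

To describe STAR, let $c_T(i,j)$ be the number of edges from the root of $T$ to the most recent common ancestor of $i$ and $j$. A \emph{node numbering} is a sequence $a_0\ge\dots\ge a_{n-2}\ge0$ with $a_0>a_{n-2}$, the standard one being $a_d=n-d$. STAR builds a tree from the table $D(i,j)$ obtained by averaging $2a_{c_T(i,j)}$ over the gene trees. Write $\bar D(i)$ for the average of $D(i,j)$ over $j\ne i$.

\begin{thm}\label{thm:star}
Let $\sigma$ be a polytomy and $n\to\infty$. The following hold with probability tending to $1$.
\begin{enumerate}
\item[(a)] Use the standard numbering, and let $m\to\infty$. If $\hat\psi$ is any resolution of a least squares ultrametric fit to $D$, then $d_3(\hat\psi,\Cat(\bar D))=o(1)$.
\item[(b)] Use the standard numbering, and let $m\ge n^7$. The UPGMA tree $\hat\psi$ has $d_3(\hat\psi,\Cat(\bar D))=o(1)$, and height $\Theta(n/\sqrt{\log n})$.
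\item[(c)] There is a function $m_0$ such that for any node numbering, which may depend on $n$, and any $m\ge m_0(n)$, the UPGMA tree has $(1/2-o(1))n$ cherries.
\end{enumerate}
\end{thm}

For comparison, gene trees from a polytomy have the Yule distribution. With high probability such a tree has height $\Theta(\log n)$ \citep{Devroye86} and $(1/3+o(1))n$ cherries \citep{MS00}.

\begin{cor}
Fix $\ell\ge4$. In the settings of Theorem \ref{thm:main} and Theorem \ref{thm:star}(a,b), the fraction of $\ell$-taxon subsets of $\cX$ on which the inferred tree is a caterpillar tends to $1$ in probability. Here the ASTRAL tree is rooted at a random $o\in\cO$.
\end{cor}

\begin{proof}
Triples determine a rooted tree, so two trees at distance $d_3$ differ on at most a fraction $\binom\ell3d_3$ of these subsets.
\end{proof}

The following observation will be used to recognize ladders.

\begin{lem}\label{lem:ladder}
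Suppose that for each fixed $p\in(0,1)$, some clade of $\psi$ differs by $o(n)$ taxa from the set of $\lfloor pn\rfloor$ taxa with smallest values of $X$. Then $d_3(\psi,\Cat(X))\to0$.
\end{lem}

\begin{proof}
Use $p=1/K,\dots,(K-1)/K$. For all but a fraction $O(1/K)+o(1)$ of triples, one of the resulting clades contains the two taxa with smaller $X$ and omits the third. Now let $K\to\infty$.
\end{proof}

Throughout, $c$ and $C$ are positive constants that may change from line to line.

\section{Taxon effects in averages of gene trees}\label{sec:effects}

For a function $f$ on $\cX^d$, let $\av f$ be its average, and let $\|f\|_p=\av{|f|^p}^{1/p}$. We reserve $\EE$ for expectation over gene trees. Define
$$\cut f=\max\big|\av{f(i_1,\dots,i_d)\,u_1(i_1)\cdots u_d(i_d)}\big|,$$
where the maximum is over functions with $|u_s|\le1$. Let $\one_\psi$ be the indicator that $\psi$ displays $ij|k$ when $d=3$, or $ij|kl$ when $d=4$.

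\begin{lem}\label{lem:trees}
For $d\in\{3,4\}$, every rooted binary tree $\psi$, and $1/n\le\eta<1$,
$$|\av{f\one_\psi}|\le(3/\eta)^d\cut f+C\sqrt\eta\,\|f\|_2.$$
\end{lem}

\begin{proof}
The nodes with more than $\eta n$ descendant taxa form a subtree with at most $1/\eta$ leaves. Divide it into at most $2/\eta$ unbranched paths. List in order the subtrees hanging from each path, each of which has at most $\eta n$ taxa. Group consecutive ones into blocks of between $\eta n$ and $2\eta n$ taxa, allowing the last block on a path to be smaller. There are at most $3/\eta$ blocks.

The tree induced on taxa from distinct blocks depends only on the blocks, so such tuples contribute at most $(3/\eta)^d\cut f$. The other tuples form a fraction $O(\eta)$, and the Cauchy--Schwarz inequality bounds their contribution.
\end{proof}

\begin{lem}\label{lem:cube}
Fix $d\ge2$. Let $f_1,\dots,f_m$ be independent, identically distributed random functions on $\cX^d$ whose entries have uniformly bounded moments of order $2^d$. Suppose $|\Cov(f_1(e),f_1(e'))|\le\kappa$ whenever $e,e'$ are tuples of distinct taxa that are disjoint, or share only one taxon, in the same position. Then $f=m^{-1/2}\sum_t(f_t-\EE f_t)$ satisfies
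$$\EE\cut f^{2^d}=O(\kappa+1/n+1/m).$$
\end{lem}

\begin{proof}
We use a device of \citet{CHPS12}. Put an independent uniform taxon on each edge of the $d$-dimensional cube. For a vertex $\omega$, let $e_\omega$ list the taxa on its edges in order of direction. Then
$$\cut f^{2^d}\le\Big\langle\prod_\omega f(e_\omega)\Big\rangle.$$
To see this, apply Cauchy--Schwarz $d$ times. At step $s$, hold all copies of the $s$th variable fixed, discard the factors $u_s$, and duplicate all other variables.

With probability $1-O(1/n)$ the taxa on the cube are distinct. Fix them, and expand the expected product as a sum over loci. Terms in which some locus occurs exactly once vanish. Terms with fewer than $2^{d-1}$ different loci total $O(1/m)$. The remaining terms are products of covariances, and total $O(\kappa)$ because two vertices of the cube share at most one edge. When the taxa are not distinct, the same expansion is $O(1)$.
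\end{proof}

We now subtract from the triple frequencies their projection on single taxa, in the sense of \citet{Hoeffding48}. Let
$$r_T(i,j,k)=g_T(i,j,k)-x_T(k)+\tfrac12\big(x_T(i)+x_T(j)\big).$$
Also let $q_T(i,j,k,l)=\one\{T\text{ displays }ij|kl\}-1/3$ for distinct taxa of $\cX$, and $0$ otherwise. Write $w$, $r$, and $q$ for $m^{-1/2}$ times the sums of $g_{T_t}$, $r_{T_t}$, and $q_{T_t}$. Thus
\begin{equation}\label{eq:decomp}
w(i,j,k)=X(k)-\tfrac12\big(X(i)+X(j)\big)+r(i,j,k).
\end{equation}

\begin{prop}\label{prop:effects}
Assume \eqref{eq:regime}, in either the rooted or the ASTRAL setting, and put $\kappa=h+1/n$.
\begin{enumerate}
\item[(i)] The entries of $w,r,q$ have means $O(h\sqrt m)$ and bounded fourth moments.
\item[(ii)] Both $\EE\cut{r-\EE r}^8$ and $\EE\cut{q-\EE q}^{16}$ are $O(\kappa+1/m)$.
\item[(iii)] The number $\tau^2=\EE\av{x_T^2}$ is bounded away from $0$ for large $n$. The values of $X/\tau$ at any fixed number of distinct taxa converge in distribution to independent standard normal variables, uniformly in the choice of taxa.
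\end{enumerate}
\end{prop}

\begin{proof}
Fix a list of boundedly many distinct taxa of $\cX$. With probability $1-O(h)$, no two of their lineages coalesce below the root of $\sigma$. Given this, the lineages are exchangeable, and the distribution of the tree they form with $\cO$ does not depend on the list. Hence the entries of $\EE g_T$ and $\EE q_T$ are $O(h)$. Since all summands are bounded, (i) follows.

The values of $g_T$ on the three resolutions of a triple sum to zero. It follows that $\av{x_T}=0$, and that the average of $g_T(i,j,k)$ over $j,k$ is $-x_T(i)/2$. Consequently, for every $T$, fixing any one argument of $r_T$ and averaging over the others gives zero. The same is true of $q_T$, by symmetry among the three averaged arguments.

Let $f_T$ be $r_T$ or $q_T$, and let $e,e'$ overlap in one of the patterns of Lemma \ref{lem:cube}. The product $f_T(e)f_T(e')$ is an average, over at most four further uniform taxa, of a bounded function of the tree induced on all these taxa and $\cO$. By the first paragraph its expectation is $c_*+O(\kappa)$, where $c_*$ depends on the pattern but not on the taxa. By the second, its average over all taxa filling the pattern, with repeats allowed, is zero. Thus $c_*=O(\kappa)$, and Lemma \ref{lem:cube} gives (ii).

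The same reasoning shows $\Var x_T(k)=\tau^2+O(\kappa)$ and $\Cov(x_T(k),x_T(k'))=O(\kappa)$ for $k\ne k'$. The central limit theorem for bounded summands then gives (iii), once $\tau$ is bounded below.

For five lineages in one population, conditioning on the first coalescence shows that both $12|5$ and $34|5$ are displayed with probability $\frac2{10}\cdot\frac13+\frac4{10}\cdot\frac16=\frac2{15}$. So in the rooted setting $\tau^2\to\frac2{15}-\frac19=\frac1{45}$. In the ASTRAL setting, condition on the lineages entering the stem. They all coalesce within it with probability at least some $c(\lambda_0)>0$, whatever their number. This event is independent of the rooted topology they form, and when it occurs $x_T$ takes its rooted value. Hence $\tau^2\ge c(\lambda_0)/45-o(1)$.
\end{proof}

By (iii) for three and for six taxa, $d_3(\Cat(X),\psi)$ has mean tending to $2/3$ and variance tending to $0$. This is the last assertion of Theorem \ref{thm:main}.

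To prove the others we may pass to a subsequence on which $\tau$ converges, and we write $\tau>0$ for its limit. By Markov's and Chebyshev's inequalities, after excluding events of arbitrarily small probability it suffices to treat a deterministic sequence of data sets for which
\begin{equation}\label{eq:good}
\begin{gathered}
\|w\|_4,\ \|r\|_4,\ \|q\|_4\le C,\qquad \cut r,\ \cut q\to0,\\
\text{the empirical distribution of $X$ tends to }N(0,\tau^2).
\end{gathered}
\end{equation}

\section{Rooted triples and ASTRAL}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The number of gene tree triples displayed by $\psi$ is an increasing affine function of $R(\psi)=\av{w\one_\psi}$. For three distinct taxa, let $\loss_\psi\ge0$ be their largest value of $X$ minus the value at their outgroup in $\psi$. Set it to $0$ if the taxa are not distinct. By \eqref{eq:good} and Lemma \ref{lem:trees}, $\av{r\one_\psi}\to0$ uniformly in $\psi$. So \eqref{eq:decomp} gives, uniformly,
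\begin{equation}\label{eq:loss}
R(\Cat(X))-R(\psi)=\tfrac12\av{\loss_\psi}+o(1).
\end{equation}
Only a fraction $O(\epsilon)+o(1)$ of triples have two values of $X$ within $\epsilon$ of each other. Thus for fixed $\epsilon>0$,
\begin{equation}\label{eq:dist}
d_3(\psi,\Cat(X))\le\av{\loss_\psi}/\epsilon+O(\epsilon)+o(1).
\end{equation}
For $\psi=\hat\psi$ the left side of \eqref{eq:loss} is at most $0$, and the result follows.
\end{proof}

For ASTRAL, quartets with one taxon in $\cO$ act as rooted triples, while quartets inside $\cX$ have no taxon effects. We must allow for the possibility that the optimal tree does not separate $\cX$ from $\cO$.

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Let $Q(\psi)$ be the average, over four-taxon subsets of $\cX\cup\cO$, of the frequency among the gene trees of the quartet displayed by $\psi$. Define $\bar Q(\psi)$ likewise, with probabilities in place of frequencies. Recall that if a species quartet has central edge length $x$, the matching gene quartet has probability $1-\frac23e^{-x}$, and each other one has probability $\frac13e^{-x}$ \citep{ADR11}.

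Choose $i_*\in\cX$ and $o_*\in\cO$ uniformly, and write $\EE_*$ for expectation over this choice. For a rooted tree $\phi$ on $\cX$, form $\phi^+$ by restricting $\hat\psi$ to $\cO\cup\{i_*\}$ and replacing the leaf $i_*$ by $\phi$. We compare $\hat\psi$ with $\psi'=(\hat\psi^{o_*})^+$. Let $\delta$ be the fraction of sets $\{i,j,o,o'\}$, with two taxa from each of $\cX$ and $\cO$, on which $\hat\psi$ does not display $ij|oo'$.

The two trees agree on quartets inside $\cX$ or inside $\cO$. The tree $\psi'$ displays every $ij|oo'$, and each of these is more probable than its alternatives by at least $1-e^{-\lambda_0}$. On $\{i,j,k,o\}$ the trees can differ only if $\hat\psi$ fails to display one of $ij|oo_*$, $ik|oo_*$, $jk|oo_*$. They therefore differ on an expected fraction at most $3\delta$ of such sets. Since the quartet probabilities on $\{i,j,k,o\}$ do not depend on $o$, these sets contribute equally to $\EE_*\bar Q(\psi')$ and $\bar Q(\hat\psi)$. Both statements also hold with the roles of $\cX$ and $\cO$ exchanged. Hence $\EE_*\bar Q(\psi')\ge\bar Q(\hat\psi)+c\delta$.

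The mean squared difference between quartet frequencies and probabilities has expectation at most $1/m$, so we may assume it is at most $C/m$. Applying Cauchy--Schwarz on the quartets where the trees differ gives
$$\EE_*Q(\psi')\ge Q(\hat\psi)+c\delta-C\sqrt{\delta/m}\ge Q(\hat\psi)-O(1/m).$$
By optimality of $\hat\psi$, it follows that $\EE_*[Q(\psi')-Q(\Cat(X)^+)]\ge-O(1/m)$.

For fixed $i_*$, changing $\phi$ affects only quartets with three or four taxa in $\cX$. So, up to a term not depending on $\phi$,
$$\sqrt m\,Q(\phi^+)=c_3R(\phi)+c_4\av{q\one_\phi},$$
with $c_3$ bounded away from $0$ and $c_4$ bounded. The last term tends to $0$ uniformly, by Lemma \ref{lem:trees}. Thus $\EE_*R(\hat\psi^{o_*})\ge R(\Cat(X))-o(1)$, and \eqref{eq:loss} and \eqref{eq:dist} complete the proof.
\end{proof}

\begin{rmk}
The scale $m^{-1/2}$ in \eqref{eq:regime} cannot be enlarged for these two methods. Suppose almost all species triples in $\cX$ have internal length at least $\omega/\sqrt m$, with $\omega,m\to\infty$. A resolution of the species tree maximizes the expected contribution of every triple or quartet. Erring on a fraction $\epsilon$ of the triples therefore lowers the expected average score by at least $c(\epsilon-o(1))\min(1,\omega/\sqrt m)$. Sampling error changes all average scores by $O(m^{-1/2})$ in probability, so almost all triples are inferred correctly.
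\end{rmk}

\begin{ex}\label{ex:signal}
A ladder can conceal structure that the gene trees do determine. Let $\sigma$ consist of two polytomies of $n/2$ taxa, each joined to the root by an edge of length $h$. Let $\chi=\pm1$ indicate the two clades. Take $m=n$ and $h=n^{-5/9}$. Then \eqref{eq:regime} holds, so the methods of Theorem \ref{thm:main} return ladders unrelated to $\chi$.

For any $u\colon\cX\to\{\pm1\}$ with $\av u=0$, however, the terms involving $X$ in \eqref{eq:decomp} make no contribution to $\av{w(i,j,k)u(i)u(j)}$. Computing its mean and using Proposition \ref{prop:effects}(ii), we find that uniformly in $u$, in probability,
$$\av{w(i,j,k)u(i)u(j)}=\tfrac13n^{-1/18}\big(\av{u\chi}^2+o(1)\big)+O(n^{-5/72}).$$
Since $5/72>1/18$, the maximizing $u$ agrees with $\pm\chi$ on all but $o(n)$ taxa.
\end{ex}

\section{MP-EST}

Since MP-EST also fits edge lengths, it leads to a variational problem. Identify the taxa with $n$ equal subintervals of $[0,1]$, in increasing order of $X$. By \eqref{eq:good}, $X$ converges in $L^2$ to the quantile function $X_\infty$ of $N(0,\tau^2)$.

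A \emph{hierarchy} is a bounded symmetric function $U$ on $[0,1]^2$ for which each set $\{U>\theta\}$ is a finite union of disjoint squares $B\times B$. We call the sets $B$ its \emph{blocks}. A metric tree on $\cX$ gives a hierarchy whose blocks are clades: let $U(i,j)$ be the distance from the root to the most recent common ancestor of $i$ and $j$, and give $U$ its maximum value when $i=j$. For $\mu\in\{0,1\}$ and any symmetric $U\in L^2$, put
$$u(x)=\int_0^1U(x,y)\,dy-\av U,\qquad J_\mu(U)=-3\av{X_\infty u}+\mu\|u\|_2^2-\Var U,$$
where $\Var U=\av{U^2}-\av U^2$. Let $\mathcal K$ be the closed convex cone of square-integrable functions $G(\max(x,y))$ with $G$ non-increasing.

\begin{lem}\label{lem:var}
The functional $J_\mu$ attains a maximum $J_\mu^*$ on $\mathcal K$, and $J_\mu\le J_\mu^*$ on hierarchies. If $U_n$ are hierarchies with $J_\mu(U_n)\to J_\mu^*$, then for each $p\in(0,1)$ some block of $U_n$ converges in measure to $[0,p]$.
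\end{lem}

\begin{proof}
Since $\Var U\ge2\|u\|_2^2$, the functional is strongly concave modulo constants. It therefore has a maximizer $U^*=G(\max(x,y))$ on $\mathcal K$, to which all maximizing sequences in $\mathcal K$ converge in $L^2$, modulo constants.

We claim $G$ is strictly decreasing. Since $\|u\|_2^2\ge2\av{uu^*}-\|u^*\|_2^2$, with equality at $u^*$, the function $U^*$ also maximizes $\av{Vu}-\Var U$ on $\mathcal K$, where $V=2\mu u^*-3X_\infty$. So, up to a constant, it is the orthogonal projection of $(V(x)+V(y))/4$ on $\mathcal K$. Now $u^*$ is non-increasing, so $V$ is strictly decreasing. The conditional mean of $(V(x)+V(y))/4$ given $\max(x,y)=t$ is
$$\frac14\Big(V(t)+\frac1t\int_0^tV\Big).$$
This is strictly decreasing, so it is the projection, and the claim holds.

Next we rearrange a hierarchy $U$. Let $d_\theta(x)$ be the measure of $\{y:U(x,y)>\theta\}$, and $p_\theta=\av{d_\theta}^{1/2}$. As $p_\theta^2$ is the sum of the squared measures of the blocks at level $\theta$, we have $0\le d_\theta\le p_\theta$. Let $U^\#\in\mathcal K$ have level sets $[0,p_\theta)^2$. It has the same distribution as $U$, and $d_\theta^\#=p_\theta\one_{[0,p_\theta)}$.

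We have $u=\int(d_\theta-p_\theta^2)\,d\theta$ and
$$\av{d_\theta d_{\theta'}}\le p_\theta p_{\theta'}\min(p_\theta,p_{\theta'})=\av{d_\theta^\#d_{\theta'}^\#},$$
so $\|u\|_2\le\|u^\#\|_2$. Also $d_\theta-d_\theta^\#$ has mean zero, is non-positive before $p_\theta$, and is non-negative after it. Therefore, when $0<p_\theta<1$,
$$\Delta_\theta:=\av{X_\infty(d_\theta-d_\theta^\#)}=\av{|X_\infty-X_\infty(p_\theta)|\,|d_\theta-d_\theta^\#|}\ge0,$$
and $\Delta_\theta=0$ otherwise. We conclude that
$$J_\mu(U)+3\int\Delta_\theta\,d\theta\le J_\mu(U^\#)\le J_\mu^*.$$

For the given sequence, then, $\int\Delta_\theta\,d\theta\to0$ and, after adding constants, $U_n^\#\to U^*$. Fix $p$ and a small $\epsilon>0$. The interval $[G(p+\epsilon),G(p-\epsilon)]$ has positive length, and for large $n$ we have $|p_\theta-p|\le2\epsilon$ throughout it. Choose levels $\theta=\theta_n$ in this interval with $\Delta_\theta\to0$. Since $X_\infty$ is strictly increasing, $\|d_\theta-d_\theta^\#\|_1\to0$. Thus all but $o(1)$ of $[0,p_\theta]$ lies in blocks of measure $p_\theta-o(1)$. There is room for only one such block, and its measure is at most $p_\theta$. It differs from $[0,p]$ by measure at most $2\epsilon+o(1)$, as required.
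\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Suppose a candidate tree displays a triple with internal length $x$, and this triple has frequency $p$ in the gene trees. Its contribution to the log pseudolikelihood, less the contribution at $x=0$, is $m(p\log(3e^x-2)-x)$. Substitute $p=1/3+v/\sqrt m$ and $x=\xi/\sqrt m$, and call the result $F(v,\xi)$. Here $v$ is the value of $w$ at the displayed resolution.

The function $F$ is concave in $\xi$ and vanishes at $\xi=0$. It is at most $m$ times the relative entropy of Bernoulli$(p)$ with respect to Bernoulli$(1/3)$, so $F\le\frac92v^2$. For bounded $\xi$,
\begin{equation}\label{eq:taylor}
F(v,\xi)=3v\xi-\xi^2+O\big((1+|v|)/\sqrt m\big).
\end{equation}
MP-EST maximizes $\av F$, where triples with repeated taxa contribute $0$.

Let $U$ be the hierarchy of the candidate tree, with lengths multiplied by $\sqrt m$. On a triple, two values of $U$ are equal and the third exceeds them by $\xi$. So $v\xi$ is the sum of $w(i,j,k)U(i,j)$ over the three resolutions. Suppose $|U|\le K$ after subtracting a constant, with $K$ fixed. Then, up to errors $o(1)$ from repeated taxa,
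\begin{align*}
\av{3v\xi}&=9\av{w(i,j,k)U(i,j)}=-9\av{Xu}+9\av{r(i,j,k)U(i,j)},\\
\av{\xi^2}&=\tfrac32\av{(U(i,j)-U(i,k))^2}=3(\Var U-\|u\|_2^2).
\end{align*}
Separating the blocks of measure above $\eta$ from the others gives
$$|\av{r\one\{U>\theta\}}|\le\eta^{-1}\cut r+\sqrt\eta\,\|r\|_2.$$
Integrating over $\theta$ shows that the term involving $r$ is $o(1)$. Hence, uniformly over such trees,
\begin{equation}\label{eq:FJ}
\av F=3J_1(U)+o(1).
\end{equation}
The maximizer $U^*$ can be approximated in $L^2$ by bounded hierarchies of caterpillars. We may therefore give $\hat\psi$ finite edge lengths for which $\av F\ge3J_1^*-o(1)\ge-o(1)$.

It remains to truncate the resulting $U$. If $\xi>K$ and $|v|\le K/6$, then \eqref{eq:taylor} and concavity give $F\le-K^2/3$ for large $m$. Since $F\le\frac92v^2$ and $\|v\|_4\le C$, only a fraction $O(K^{-2})$ of triples have $\xi>K$. For four distinct taxa, $|U(i,j)-U(k,l)|$ is at most the sum of the values of $\xi$ on $ijk$ and $jkl$. So after subtracting a suitable constant, $|U|>K$ on a fraction $O(K^{-2})+o(1)$ of pairs.

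Let $U^K$ be $U$ with its values clipped to $[-K,K]$. This changes $\xi$ on a fraction $O(K^{-2})+o(1)$ of triples, and can only decrease it. By concavity, the new value of $F$ is at least $\min(0,F)\ge F-\frac92v^2$. By Cauchy--Schwarz, $\av F$ falls by at most $O(1/K)+o(1)$. Now \eqref{eq:FJ} gives $J_1(U^K)\ge J_1^*-O(1/K)-o(1)$.

Letting $K\to\infty$ slowly, we obtain a maximizing sequence whose blocks are clades of $\hat\psi$. Lemmas \ref{lem:var} and \ref{lem:ladder} finish the proof.
\end{proof}

\section{STAR on a polytomy}

Now let $h=0$. Put $H(d)=a_0-a_d$ and $H_{ij}=H(c_T(i,j))$, so that $D$ is a decreasing affine function of the average of the similarities $H_{ij}$. By exchangeability, their second moments are given by
$$\alpha=\EE H_{12}^2,\qquad\beta=\EE H_{12}H_{13},\qquad\gamma=\EE H_{12}H_{34}.$$
Set $\nu^2=\alpha-2\beta+\gamma=\frac14\EE(H_{12}+H_{34}-H_{13}-H_{24})^2$.

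\begin{lem}\label{lem:moments}
For the standard numbering, $(\alpha,\beta,\gamma)\to(10,5,13/3)$, and each moment of $H_{12}$ is bounded in $n$. For all large $n$ and every numbering, $\alpha\le C\nu^2$, with $C$ absolute.
\end{lem}

\begin{proof}
As taxa are added, $c_T(i,j)$ increases to its value in the infinite Yule tree, where each clade splits in an independent uniform proportion. Two, three, or four taxa fall on the same side of such a split with probability $2/3$, $1/2$, or $2/5$, and $12$ is separated from $34$ with probability $1/15$. So the limit of $c_T(1,2)$ is geometric with mean $2$. Conditioning on the root split gives, in the limit,
$$\alpha=\tfrac23(5+\alpha),\qquad\beta=\tfrac12(5+\beta),\qquad\gamma=\tfrac25(5+\gamma)+\tfrac9{15}.$$
This proves the first assertion.

For the second, let $\Gamma=\EE(H_{12}-\max(H_{13},H_{14}))_+^2$. When this positive part is non-zero, $H_{24}=H_{14}$ and $H_{34}\ge\min(H_{13},H_{14})$. Hence $\Gamma\le4\nu^2$.

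Let $N_d$ be the size of the clade at depth $d$ containing taxon $1$, or $0$ if there is none. This is a Markov chain, moving from $s\ge2$ to $t\in\{1,\dots,s-1\}$ with probability $2t/(s(s-1))$. Let $d^*$ be the last depth with $N_d>n/2$, and $\pi_d=\PP(d^*\ge d)$. From any size above $n/2$, the chain moves into $[n/4,n/2]$ with probability at least $1/6$. Thus $\pi_d\le\frac56\pi_{d-1}$. Also, the clade at depth $d$ contains $2$ but neither $3$ nor $4$ with probability at least $c\pi_d$. With $b_d=a_{d-1}-a_d$, it follows that
$$\EE H(d^*)^2=\sum_{d,e}b_db_e\pi_{\max(d,e)}\le C\sum_db_d^2\pi_d\le C\Gamma,$$
where we used $\pi_{\max(d,e)}\le(5/6)^{|d-e|/2}\sqrt{\pi_d\pi_e}$.

Finally, condition on the tree shape and the positions of $1$ and $2$. If $c_T(1,2)>d^*$, their clade at depth $d^*+1$ omits both $3$ and $4$ with probability at least $1/5$. So $\EE(H_{12}-H(d^*))_+^2\le5\Gamma$, and $\alpha\le C\Gamma$.
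\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:star}(a)]
Let $f_T(i,j)$ be $c_T(i,j)$ minus its average over distinct pairs, with $f_T(i,i)=0$. Let $z_T(i)$ be its row mean. Then $f_T(i,j)-z_T(i)-z_T(j)$ has zero expectation, zero row means, and bounded moments. By exchangeability and the averaging argument of Proposition \ref{prop:effects}, it satisfies the hypothesis of Lemma \ref{lem:cube} with $\kappa=O(1/n)$. Likewise, distinct values of $z_T$ have covariance $O(1/n)$, and their variance tends to $\lim(\beta-\gamma)=2/3$.

Thus $S=m^{-1/2}\sum_tf_{T_t}$ has the form $Z(i)+Z(j)+r'(i,j)$. As in \eqref{eq:good}, we may assume that $\|S\|_4\le C$, that $\cut{r'}\to0$, and that $Z$ has a non-degenerate normal limit. Take $-4Z/3$ in place of $X$, noting that it orders the taxa as $\bar D$ does.

The least squares fit maximizes the average of $2SU-U^2$ over distinct pairs, among hierarchies $U$ of trees, with arbitrary additive constant. For uniformly bounded $U$ this average is $J_0(U)-\av U^2+o(1)$, by the argument for \eqref{eq:FJ}. So its maximum is at least $J_0^*-o(1)$. Comparison with $U=0$ shows that the optimizer has bounded mean square on distinct pairs. The function $2SU-U^2$ is concave in $U$, vanishes at $0$, and is at most $S^2$. Hence clipping to $[-K,K]$ again loses at most $O(1/K)+o(1)$, and Lemmas \ref{lem:var} and \ref{lem:ladder} apply.
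\end{proof}

UPGMA needs a different argument. Its first steps are driven by extreme entries of the residual noise, which are much larger than the taxon effects. We must show that these steps do not average the taxon effects away.

Put $L=\sqrt{2\log n}$, $L_1=L-40(\log L)/L$, and $N=\lceil n/L^{24}\rceil$. Call a non-empty set of taxa \emph{small} if it has fewer than $L^4$ elements, and \emph{large} otherwise. For a table $Y$, let $Y(A,B)$ be its average over $i\in A$, $j\in B$ with $i\ne j$. For disjoint sets put $z(A,B)=\sqrt{|A||B|}\,Y(A,B)$.

\begin{lem}\label{lem:noise}
Suppose $(Y(i,j))_{i<j}$ is within Euclidean distance $1/L$ of a vector of independent standard normal variables. With probability tending to $1$:
\begin{enumerate}
\item[(Y1)] $|Y(A,B)|\le3L/\sqrt{\min(|A|,|B|)}$ for all disjoint non-empty $A,B$, and also for $A=B$ with $|A|\ge2$.
\item[(Y2)] For every rooted binary forest on $\cX$ with $k$ internal nodes, the sum of $z(A,B)^2$ over its pairs of sibling clades is at most $kL^2+Cn\log L$.
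\item[(Y3)] Any $N$ disjoint small sets include two with $z(A,B)>L_1$.
\end{enumerate}
\end{lem}

\begin{proof}
Values of $z$ that use disjoint sets of entries are orthonormal linear functions of $Y$. For the normal vector they are independent standard normals, and the perturbation moves any such list by at most $1/L$ in Euclidean norm. The following bounds for the normal vector leave room for this.

For (Y1), there are at most $sn^{2s}$ pairs with $|A|=s\ge|B|$, and each has $|z|>2L\sqrt s$ with probability at most $2n^{-4s}$. For $A=B$ there are at most $n^s$ sets, and the standardized average exceeds $1.2L\sqrt s$ in absolute value with probability at most $2n^{-1.44s}$. Sum over $s$.

For (Y2), there are at most $4^nn!$ ordered labeled forests with $k$ internal nodes. Each forest is counted at least $(n-k)!$ times, so there are at most $4^nn^k$ forests. The Chernoff bound $\PP(\chi_k^2>x)\le L^k\exp(-(1-L^{-2})x/2)$, with $x=kL^2+10n\log L$, allows a union bound over all of them.

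For (Y3), a standard normal exceeds $L_1+1/L$ with probability at least $cL^{39}/n$. A given family therefore fails with probability at most $\exp(-cL^{15}N)$. There are at most $n^{L^4N}=\exp(L^6N/2)$ families.
\end{proof}

\begin{prop}\label{prop:upgma}
Apply UPGMA to similarities $S(i,j)=Z(i)+Z(j)+Y(i,j)$. Suppose $Y$ satisfies (Y1)--(Y3), $\max|Z|=O(L)$, and $\|Z\|_2=O(1)$. Then the resulting tree $\hat\psi$ has $(1/2-o(1))n$ cherries and height $O(n/L)$.

If also the empirical distribution of $Z$ tends to a non-degenerate normal distribution, then $d_3(\hat\psi,\Cat(-Z))\to0$ and the height is at least $cn/L$.
\end{prop}

\begin{proof}
At each stage UPGMA merges two clusters with the greatest average similarity, which we call $\theta$. These values are non-increasing and are $O(L)$ in absolute value. Every current cluster with $|A|\ge2$ has $S(A,A)\ge\theta$. Let $Z(A)$ be the mean of $Z$ on $A$, and at a given stage put
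$$y_A=\theta/2-Z(A),\qquad v_A=2|A|y_A.$$
Note that $v$ is additive over disjoint sets. Distinct current clusters, of sizes $s=|A|$ and $t=|B|$, satisfy
\begin{equation}\label{eq:stable}
z(A,B)\le\sqrt{st}\,(y_A+y_B),
\end{equation}
with equality for the pair being merged.

\smallskip
\emph{Step 1: Few merges are exceptional.}
By \eqref{eq:stable} and (Y3), at any stage fewer than $N$ clusters of each small size have $v_A\le L_1$. In particular,
\begin{equation}\label{eq:few}
\text{at any stage, the small clusters with $y_A\le0$ contain $o(n)$ taxa.}
\end{equation}
Let $L_0=L_1-1/L$. Call a merge \emph{exceptional} if one of its two clusters is small and has $v<L_0$, and \emph{ordinary} otherwise.

Divide the range of $\theta$ into $O(L^6)$ intervals of length $L^{-5}$. At the first stage in an interval, mark the at most $NL^4$ small clusters with $v\le L_1$. Within the interval, $v$ changes by at most $1/L$ on any small set. By additivity, a small cluster with $v<L_0$ must then contain a marked one. Each marked cluster lies in at most $L^4$ small clusters. So the number of exceptional merges is $O(NL^{14})=O(n/L^{10})$.

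\smallskip
\emph{Step 2: Counting ordinary merges.}
For an ordinary merge of two small clusters, define
\begin{equation}\label{eq:cost}
\cost=z(A,B)^2-L_0^2=(v_Av_B-L_0^2)+st\,(Z(A)-Z(B))^2.
\end{equation}
Both terms on the right are non-negative. Since $y_A\ge L_0/(2s)$ and $y_B\ge L_0/(2t)$, we also have
\begin{equation}\label{eq:sizes}
\cost\ge L_0^2(s-t)^2/(4st).
\end{equation}
Apply (Y2) to the forest of all merges of two small clusters. By Step 1 and $L^2-L_0^2=O(\log L)$,
\begin{equation}\label{eq:budget}
\sum\cost=O(n\log L).
\end{equation}

Call a merge of a large $A$ with a small $B$ an \emph{absorption}. The absorbed sets are disjoint, and (Y2) for the whole tree gives
\begin{equation}\label{eq:absorb}
\sum_{\text{absorptions}}t\,Y(A,B)^2=O(n/L^2).
\end{equation}
The sum of $\frac{st}{s+t}(Z(A)-Z(B))^2$ over all merges equals $\sum_i(Z(i)-\av Z)^2$. So the sum of $t(Z(A)-Z(B))^2$ over absorptions is $O(n)$. An ordinary absorption has
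$$L_0\le v_B=t\big(Z(A)-Z(B)+Y(A,B)\big).$$
Summing and using Cauchy--Schwarz shows that there are $O(n/L)$ absorptions.

There are at most $n/L^4$ merges of two large clusters, and a path from the root to a leaf meets at most $L^4$ merges of two small ones. So the height is $O(n/L)$. A taxon not in a cherry first takes part in an absorption, an exceptional merge, or, by \eqref{eq:sizes}, a merge of cost at least $L_0^2/8$. There are $o(n)$ of each. This proves the first assertion.

\smallskip
\emph{Step 3: Small clusters preserve $Z$.}
We claim that all but $o(n)$ taxa $i$ are \emph{good}, meaning that $Z(A)=Z(i)+o(1)$, uniformly, for all small clusters $A$ containing $i$.

Among merges of two small clusters, discard the exceptional ones, and those with $s+t<L^{1/4}$ and $\cost>L^{1/2}$. By Step 1 and \eqref{eq:budget}, the clusters they form contain $o(n)$ taxa in all. A remaining merge with $s+t<L^{1/4}$ has $s=t$ by \eqref{eq:sizes}, and $|v_A-v_B|\le\cost/L_0$ by \eqref{eq:cost}. For it, $\frac{st}{s+t}(Z(A)-Z(B))^2=O(1/L)$. For every other remaining merge, this quantity is at most $\cost/L^{1/4}$. Its sum over the remaining merges is therefore $o(n)$.

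Now choose $i$ uniformly, and list from the top down the clusters of this forest that contain $i$. Their means form a martingale ending at $Z(i)$. A merge contributes $\frac1n\frac{st}{s+t}(Z(A)-Z(B))^2$ to the expected sum of squared increments. Omitting the increments at discarded merges leaves a martingale for which this sum is $o(1)$. Doob's maximal inequality proves the claim.

\smallskip
\emph{Step 4: Taxa enter large clusters in order of $Z$.}
A taxon first enters a large cluster either by an absorption or by a \emph{birth}, that is, a merge of two small clusters into a large one. There are at most $n/L^4$ births. An ordinary birth has $z^2\ge v_Av_B\ge L_0(sy_A+ty_B)$. By \eqref{eq:budget}, the sum of $sy_A+ty_B$ over ordinary births is $o(n)$.

Together with \eqref{eq:absorb}, this shows that all but $o(n)$ taxa are \emph{typical}, in the following sense. The taxon is good, and its last small cluster $B$ is either absorbed with $Y(A,B)=o(1)$, or takes part in a birth with $y_B=o(1)$.

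When a typical taxon $i$ enters, all but $o(n)$ of the taxa $j$ still in small clusters have $Z(j)\le Z(i)+o(1)$. For a birth this follows from \eqref{eq:few} and Step 3, since $\theta/2=Z(i)+o(1)$. For absorption by $A$, let $W$ be the union of the other clusters with mean exceeding $\theta-Z(A)+3/L$. If $W$ were large, (Y1) would give $S(A,W)>\theta$, which is impossible. Since $\theta-Z(A)=Z(i)+o(1)$, Step 3 again applies.

Let $\cU$ be the union of the large clusters at a given stage, and $p=|\cU|/n$. Apply the last paragraph to the typical taxon of $\cU$ with least $Z$, if there is one. As the limiting distribution has no atoms,
\begin{equation}\label{eq:top}
\cU\text{ differs by $o(n)$ from the set of $pn$ taxa with largest }Z,
\end{equation}
uniformly over stages. Note that $p$ increases in steps of size $o(1)$.

\smallskip
\emph{Step 5: There is only one large cluster.}
Let $x(p)$ be the upper $p$-quantile of the limiting distribution, and $M(p)>x(p)$ the mean above it. Restrict $p$ to a compact subinterval of $(0,1)$. By \eqref{eq:top}, $Z(\cU)=M(p)+o(1)$. If $A,A'$ are distinct large clusters at the same stage, (Y1) gives
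$$2Z(A)+3/L\ge S(A,A)\ge\theta\ge S(A,A')\ge Z(A)+Z(A')-3/L.$$
So every large cluster has mean $M(p)+o(1)$, and if there are two, then $\theta\ge2M(p)-o(1)$.

On the other hand, fix a small $\delta>0$. By \eqref{eq:top}, some typical taxon with $Z(i)\le x(p-\delta)+o(1)$ entered while the fraction was between $p-\delta$ and $p$. At that stage $\theta$ was $Z(A)+Z(i)+o(1)$ for a large cluster $A$, or else $2Z(i)+o(1)$. Since $\theta$ is non-increasing, we now have
$$\theta\le M(p-\delta)+x(p-\delta)+o(1).$$
For $\delta$ small enough this is below $2M(p)-c$. Hence $\cU$ is a single cluster, and so a clade of $\hat\psi$. Lemma \ref{lem:ladder} and \eqref{eq:top} give $d_3(\hat\psi,\Cat(-Z))\to0$.

\smallskip
\emph{Step 6: The ladder has many rungs.}
While $p\in[1/3,2/3]$, all entries are absorptions by $\cU$, and these lie on one path to the root. For all but $o(n)$ of the entering taxa, the absorbed cluster has $2y_B=M(p)-x(p)+o(1)$. So for some fixed $\epsilon>0$, the absorbed clusters with $y_B\ge2\epsilon$ contain $n/3-o(n)$ taxa. Call them \emph{rungs}.

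Starting from a rung, pass repeatedly to the larger child $A$, as long as $A$ has at least $L/\epsilon$ taxa and contains a good taxon. When such an $A$ was merged with its sibling $A'$, it had $y_A\ge\epsilon$, by Step 3 and the monotonicity of $\theta$. If the merge was ordinary, then $z^2\ge v_Av_{A'}\ge2L_0^2$, and so
$$\cost\ge z^2/2\ge\epsilon^2|A||A'|/2\ge\epsilon L|A'|/2.$$
By \eqref{eq:budget} and Step 1, the siblings passed over in all the rungs contain $o(n)$ taxa. The cluster at which we stop has size at most $2L/\epsilon$ plus twice its number of taxa that are not good. Thus the number of rungs is at least $(n/3-o(n))\epsilon/(2L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:star}(b,c)]
We use the following theorem of \citet{Zhai18}. Take $m$ independent, identically distributed, centered vectors in $\mathbb R^d$ of norm at most $K$. Their sum divided by $\sqrt m$ can be coupled to a centered normal vector with the same covariance, with root mean square distance at most $5\sqrt d\,K(1+\log m)/\sqrt m$.

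Apply this to the vectors $(H_{ij}-\EE H_{ij})/\nu$, for which $d\le n^2$. For the standard numbering $K=O(n^2)$, so the distance is $o(1/L)$ when $m\ge n^7$. For a general numbering, rescale so that $a_0-a_{n-2}=1$. Then $C\nu^2\ge\alpha\ge\PP(c_T(1,2)=n-2)>0$, so $K$ is bounded in terms of $n$ alone. The distance is therefore $o(1/L)$ for $m\ge m_0(n)$, with $m_0$ independent of the numbering.

The covariance matrix has three invariant subspaces: the constants, the tables $\zeta(i)+\zeta(j)$ with $\sum_i\zeta(i)=0$, and the orthogonal complement of both. Its eigenvalues on the last two are $(n-2)\rho^2$ and $1$, where
$$\rho^2=\frac{\beta-\gamma}{\nu^2}+\frac1{n-2}.$$
Take a table of independent standard normals, and replace its components in the first two subspaces. This represents our normal vector, up to an additive constant, as that table plus $Z(i)+Z(j)$, where
$$Z=\rho\zeta-\zeta'/\sqrt{n-2}$$
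and $\zeta,\zeta'$ are standard normal vectors in $\mathbb R^n$ with their means subtracted.

By Lemma \ref{lem:moments} and $\beta-\gamma\le\alpha$, $\rho$ is bounded. Put the coupling error into $Y$. With probability tending to $1$, Lemma \ref{lem:noise} and the first part of Proposition \ref{prop:upgma} then apply; the latter does not require $Z$ and $Y$ to be independent. This gives (c).

For the standard numbering $\rho^2\to2/13$, so the second part applies too. The row means of $Y$ are uniformly $o(1)$. Hence an increasing affine function of $\bar D$ is uniformly within $o(1)$ of $-Z$, and $d_3(\Cat(\bar D),\Cat(-Z))\to0$. This gives (b).
\end{proof}

\section{Discussion}

A long sequence of lineages branching off one after another invites a biological explanation. Our results show that consistent summary methods can produce this pattern from a large radiation of any true shape, with a correct model and error-free gene trees. Measures of imbalance for poorly supported parts of such trees should therefore be compared with simulations that include the inference step. Testing for polytomies first, as in \citet{SM18}, is another safeguard.

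Agreement between methods offers little protection here. When the stem is infinitely long, the three methods of Theorem \ref{thm:main} have the same function $X$. They then agree with one another on almost every triple, while agreeing with a binary species tree on only a third.

For STAR, the results identify a cost of enforcing ultrametricity. The expected table is ultrametric, but the part of its error that a tree can fit has the form $Z(i)+Z(j)$, and an ultrametric fit turns this into a ladder. Neighbor Joining is unaffected by adding such a term to a table, so this mechanism does not act on it. Example \ref{ex:signal} shows that removing taxon effects can uncover real structure. We have not determined the shape of the Neighbor Joining tree, and do not claim it is unbiased.

Several questions remain. Our theorems are asymptotic, and simulations are needed to learn how many taxa make the effect pronounced. They concern exact optimizers, whereas software for MP-EST and ASTRAL usually searches heuristically or within a restricted set of trees. For ASTRAL on a polytomy with no other taxa, the taxon effects vanish, and the limiting shape is open. Finally, the bound $m\ge n^7$ for UPGMA comes only from the normal approximation, and it would be useful to know how far it can be lowered.

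\begin{thebibliography}{99}

\bibitem[Allman et~al.(2011)]{ADR11}
Allman, E.~S., Degnan, J.~H., and Rhodes, J.~A. (2011).
Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent.
\emph{J. Math. Biol.}, 62:833--862.

\bibitem[Allman et~al.(2013)]{ADR13}
Allman, E.~S., Degnan, J.~H., and Rhodes, J.~A. (2013).
Species tree inference by the STAR method and its generalizations.
\emph{J. Comput. Biol.}, 20:50--61. arXiv:1204.4413.

\bibitem[Conlon et~al.(2012)]{CHPS12}
Conlon, D., H\`an, H., Person, Y., and Schacht, M. (2012).
Weak quasi-randomness for uniform hypergraphs.
\emph{Random Structures Algorithms}, 40:1--38.

\bibitem[Degnan et~al.(2009)]{Degnan09}
Degnan, J.~H., DeGiorgio, M., Bryant, D., and Rosenberg, N.~A. (2009).
Properties of consensus methods for inferring species trees from gene trees.
\emph{Syst. Biol.}, 58:35--54.

\bibitem[Degnan and Rosenberg(2006)]{DR06}
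Degnan, J.~H. and Rosenberg, N.~A. (2006).
Discordance of species trees with their most likely gene trees.
\emph{PLoS Genet.}, 2:e68.

\bibitem[Devroye(1986)]{Devroye86}
Devroye, L. (1986).
A note on the height of binary search trees.
\emph{J. ACM}, 33:489--498.

\bibitem[Hoeffding(1948)]{Hoeffding48}
Hoeffding, W. (1948).
A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.}, 19:293--325.

\bibitem[Huelsenbeck and Kirkpatrick(1996)]{HK96}
Huelsenbeck, J.~P. and Kirkpatrick, M. (1996).
Do phylogenetic methods produce trees with biased shapes?
\emph{Evolution}, 50:1418--1424.

\bibitem[Liu et~al.(2010)]{Liu10}
Liu, L., Yu, L., and Edwards, S.~V. (2010).
A maximum pseudo-likelihood approach for estimating species trees under the coalescent model.
\emph{BMC Evol. Biol.}, 10:302.

\bibitem[Liu et~al.(2009)]{Liu09}
Liu, L., Yu, L., Pearl, D.~K., and Edwards, S.~V. (2009).
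Estimating species phylogenies using coalescence times among sequences.
\emph{Syst. Biol.}, 58:468--477.

\bibitem[McKenzie and Steel(2000)]{MS00}
McKenzie, A. and Steel, M. (2000).
Distributions of cherries for two models of trees.
\emph{Math. Biosci.}, 164:81--92.

\bibitem[Mirarab et~al.(2014)]{Mirarab14}
Mirarab, S., Reaz, R., Bayzid, M.~S., Zimmermann, T., Swenson, M.~S., and Warnow, T. (2014).
ASTRAL: genome-scale coalescent-based species tree estimation.
\emph{Bioinformatics}, 30:i541--i548.

\bibitem[Mooers et~al.(1995)]{Mooers95}
Mooers, A.~O., Page, R.~D.~M., Purvis, A., and Harvey, P.~H. (1995).
Phylogenetic noise leads to unbalanced cladistic tree reconstructions.
\emph{Syst. Biol.}, 44:332--342.

\bibitem[Roch(2018)]{Roch18}
Roch, S. (2018).
On the variance of internode distance under the multispecies coalescent.
arXiv:1812.08357.

\bibitem[Sayyari and Mirarab(2018)]{SM18}
Sayyari, E. and Mirarab, S. (2018).
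Testing for polytomies in phylogenetic species trees using quartet frequencies.
\emph{Genes}, 9:132.

\bibitem[Shekhar et~al.(2018)]{Shekhar18}
Shekhar, S., Roch, S., and Mirarab, S. (2018).
Species tree estimation using ASTRAL: how many genes are enough?
\emph{IEEE/ACM Trans. Comput. Biol. Bioinform.}, 15:1738--1747.

\bibitem[Wilkinson et~al.(2005)]{Wilkinson05}
Wilkinson, M., Cotton, J.~A., Creevey, C., et~al. (2005).
The shape of supertrees to come: tree shape related properties of fourteen supertree methods.
\emph{Syst. Biol.}, 54:419--431.

\bibitem[Zhai(2018)]{Zhai18}
Zhai, A. (2018).
A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate.
\emph{Probab. Theory Related Fields}, 170:821--845.

\end{thebibliography}

\end{document}
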